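\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dir}{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{A short proof of rate optimality for the random-walk Metropolis
algorithm in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kamatani showed that, whatever its increment distribution, the random-walk
Metropolis algorithm needs order $d$ iterations for the standard normal target
on $\R^d$, and at least order $d^{2-\epsilon}$ for a heavy-tailed scale mixture
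of normals. We deduce both bounds from two facts: the chain is reversible, and
each step lies on a line whose direction is independent of the current state.
Neither the drift nor the acceptance probability has to be computed. The
argument also removes the $\epsilon$ and the regularity conditions on the mixing
distribution.
\end{abstract}

\section{Introduction}

The random-walk Metropolis (RWM) algorithm is a basic Markov chain Monte Carlo
(MCMC) method for integrating against a target $P^d(\dif x)=p^d(x)\dif x$ on
$\R^d$. From the state $x$ it draws $w\sim\Gamma^d$ and moves to $x+w$ with
probability
\[
\min\left\{1,\frac{p^d(x+w)}{p^d(x)}\right\}.
\]
Otherwise it stays at $x$. The only requirement on the increment distribution
$\Gamma^d$ is symmetry, meaning that $w$ and $-w$ have the same law.

One may hope to gain speed from this freedom. \citet{RGG} determined how to scale
normal increments, and \citet{JR} found that heavy-tailed increments help with
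heavy-tailed targets in fixed dimension. \citet{K14} showed that, for scale
mixtures of normals, no choice of increments lowers the exponent of $d$ in the
number of iterations. We give a simpler proof of his result. Its core is the
following.

\begin{theorem}\label{thm:intro}
Let $(X^d_m)_{m\ge0}$ be the RWM chain with $X_0^d\sim P^d$ and an arbitrary
symmetric $\Gamma^d$, and let $d\to\infty$.
\begin{enumerate}
\item[(i)] If $P^d$ is standard normal and $\alpha(d)=o(d)$, then for some
coordinates $k_d$,
\[
\max_{0\le i,j\le\alpha(d)}|X^d_{i,k_d}-X^d_{j,k_d}|\overset{p}{\to}0.
\]
\item[(ii)] If $P^d$ is a scale mixture of normals with a fixed mixing
distribution on $(0,\infty)$ and $\alpha(d)=o(d^2)$, then
\[
\max_{0\le i,j\le\alpha(d)}
\left|\frac{\|X^d_i\|^2}{d}-\frac{\|X^d_j\|^2}{d}\right|\overset{p}{\to}0.
\]
\end{enumerate}
\end{theorem}

\noindent
Part (i) is Theorem 1.1 of \citet{K14}. Part (ii) is his Proposition 3.2, with
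$d^2$ in place of $d^{2-\epsilon}$. The resulting optimal rates, $d$ and $d^2$,
are stated in Theorems \ref{thm:light} and \ref{thm:heavy}.

The original proof, the only one we know of, bounds both the drift and the second
moment of a step. Most of its work goes into the drift. This takes a calculation
with exchangeable normal pairs, a uniform expansion of the acceptance probability
from a companion paper, a Girsanov-type identity, and a Wasserstein bound from
Stein's method. None of this is needed, because for a stationary reversible chain
\emph{the second moment of one step already controls the whole path}. This
inequality is Lemma 5.1 of \citet{NPSS}, based on an idea of \citet{LZ}, and
Appendix \ref{app:max} proves it in a few lines from Doob's inequality. For the
second moment it is enough to look at steps towards the origin. We take that
device from step (b) of Kamatani's proof of his Proposition 3.2, and use it for
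both targets. Finally, we test consistency on the bounded function $\cos$, which
avoids any case distinction on the moments of the target.

\citet{K14} quotes from \citet{K16} the fact that normal increments attain the
two rates. To be self-contained we prove this too, in Appendix \ref{app:upper}.
The lower bounds do not use that appendix.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and
inner product, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $x_k$
for the $k$th coordinate function. The vector $\xi=(\xi_1,\ldots,\xi_d)$ consists
of the first $d$ terms of an i.i.d.\ $N(0,1)$ sequence. From now on we drop the
superscript from $X_m^d$, and put
\[
A_Mf=\frac1M\sum_{m=0}^{M-1}f(X_m),\qquad
\osc_n(f)=\max_{0\le i,j\le n}|f(X_i)-f(X_j)|.
\]

\section{Preliminary}

\subsection{Assumption for the target distribution}

Fix a probability measure $Q$ on $(0,\infty)$, let $Y\sim Q$ be independent of
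$\xi$, and let $P^d$ be the law of $\sqrt Y\xi$. The choice $Q=\delta_1$ gives
$N_d(0,I_d)$. The density $p^d$ is positive and finite, after redefining it at
the origin if necessary. The next condition is used only to show that the rate
$d^2$ is attained. It is weaker than Assumption 1 of \citet{K14}.

\begin{assumption}\label{ass}
$Q$ has a positive continuous density $q$ on $(0,\infty)$.
\end{assumption}

\subsection{Consistency for high dimensional MCMC}

\begin{definition}[\citealp{K14}]
The algorithm is \emph{weakly consistent with rate} $\alpha(d)$ if
\[
A_{M(d)}f_d-P^d(f_d)\overset{p}{\to}0
\]
whenever $M(d)\to\infty$, $\alpha(d)/M(d)\to0$ and
$f_d(x)=f((x_i)_{i\in E_d})$. Here $f$ is any fixed bounded continuous function
on some $\R^k$, and $E_d$ is any $k$-element subset of $\{1,\ldots,d\}$.
\end{definition}

For the lower bounds we take $f=\cos$. Set
\[
c=P^d(\cos x_k)=\E[e^{-Y/2}],\qquad
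e_d(M)=\max_{1\le k\le d}\E\left|A_M\cos x_k-c\right|.
\]

\begin{lemma}\label{lem:rate}
Let $r(d)\to\infty$. Suppose there are $\kappa,C>0$ such that
$e_d(M)\ge\kappa-C\sqrt{M/r(d)}$ for all large $d$ and all $M\ge1$. Then every
rate of weak consistency satisfies $\liminf_d\alpha(d)/r(d)>0$.
\end{lemma}

\begin{proof}
Suppose $\alpha/r\to0$ along a subsequence. Put
$M=\lceil\sqrt{r(1+\alpha)}\rceil$ on it and $M=\lceil r(1+\alpha)\rceil$ off it.
Then $M\to\infty$ and $\alpha/M\to0$, so $e_d(M)\to0$ by consistency at the
maximising coordinate and bounded convergence. But $M/r\to0$ along the
subsequence, contradicting the hypothesis.
\end{proof}

\section{Main results}

Let $X_0\sim P^d$, and let $W\sim\Gamma^d$ be the first proposed increment.
Accepted pairs $(x,w)$ are distributed according to the measure
$\min\{p^d(x),p^d(x+w)\}\,\dif x\,\Gamma^d(\dif w)$, which is invariant under
$(x,w)\mapsto(x+w,-w)$. So the chain is stationary and reversible, and Lemma
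\ref{lem:max} gives $\E[\osc_n(f)^2]\le25n\,\E[(f(X_1)-f(X_0))^2]$ for
$f\in L^2(P^d)$. Since $(X_0,X_1)$ is exchangeable, the event
$I=\{\|X_1\|\le\|X_0\|\}$ carries at least half of the last expectation. Hence
\begin{equation}\label{eq:inward}
\E[\osc_n(f)^2]\le 50n\,\E\left[(f(X_1)-f(X_0))^2\,1_I\right].
\end{equation}

Let $\theta=W/\|W\|$, or a fixed unit vector if $W=0$, and let
$S=\langle X_0,\theta\rangle$. Note that $\theta$ is independent of $X_0$. Whether
or not the proposal is accepted, $X_1=X_0+t\theta$ for some $t$, and so
$\|X_0\|^2-\|X_1\|^2=S^2-(S+t)^2$. On $I$ this forces $|S+t|\le|S|$. Therefore
\begin{equation}\label{eq:chord}
\|X_1-X_0\|\le2|S|\quad\text{and}\quad
\|X_0\|^2-\|X_1\|^2\le S^2\qquad\text{on } I.
\end{equation}
Inserted in (\ref{eq:inward}), these two bounds will give the two parts of
Theorem \ref{thm:intro}. For exact formulae and sharp bounds on the mean squared
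jump, see \citet{SR} and \citet{FJ}.

\subsection{Optimality for Gaussian target distribution}

\begin{proposition}\label{prop:light}
Let $P^d=N_d(0,I_d)$. For every $n\ge1$, some coordinate $k$ satisfies
$\E[\osc_n(x_k)^2]\le200n/d$. In particular, Theorem \ref{thm:intro}(i) holds.
\end{proposition}

\begin{proof}
Here $S\sim N(0,1)$. By (\ref{eq:inward}) and (\ref{eq:chord}),
\[
\sum_{k=1}^d\E[\osc_n(x_k)^2]\le50n\,\E\left[\|X_1-X_0\|^2\,1_I\right]
\le200n\,\E[S^2]=200n.
\]
Choose the smallest term. For Theorem \ref{thm:intro}(i), take
$n=\lceil\alpha(d)\rceil$.
\end{proof}

\begin{theorem}\label{thm:light}
Let $P^d=N_d(0,I_d)$. For any symmetric $\Gamma^d$, every rate of weak
consistency satisfies $\liminf_d\alpha(d)/d>0$. The rate $d$ is attained by
$\Gamma^d=N_d(0,l^2I_d/d)$ for each $l>0$.
\end{theorem}

\begin{proof}
Take $k$ from Proposition \ref{prop:light} with $n=M$. Since
$|A_M\cos x_k-\cos X_{0,k}|\le\osc_M(x_k)$,
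\[
e_d(M)\ge\E|\cos\xi_1-c|-\sqrt{200M/d}.
\]
Apply Lemma \ref{lem:rate} with $r(d)=d$. The last assertion is part of
Proposition \ref{prop:upper}.
\end{proof}

Avoiding the drift also closes a gap. \citet{K14} bounds
$\sum_k\E|\E[X_{1,k}-X_{0,k}\mid X_0]|$ uniformly in $d$ by changing the sign of a
single coordinate of $W$, which requires more than symmetry about the origin. If
$W=\pm d^{-1/2}(1,\ldots,1)$, the drift is parallel to $(1,\ldots,1)$ and the law
of its length does not depend on $d$, so the sum is a positive multiple of
$\sqrt d$. The proof above covers such increments.

\subsection{Optimality for heavy-tailed target distribution}

Now let $Q$ be arbitrary, and consider the bounded functions
\[
F(x)=\frac1d\sum_{k=1}^d\cos x_k,\qquad
G(x)=\exp\left(-\frac{\|x\|^2}{2d}\right).
\]
The law of large numbers, applied conditionally on $Y$, shows that they have the
same limit:
\begin{equation}\label{eq:lln}
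F(\sqrt Y\xi)\to e^{-Y/2},\qquad G(\sqrt Y\xi)\to e^{-Y/2}
\qquad\text{a.s.\ and in }L^1.
\end{equation}
Consistency forces the time average of $F$ to approach $c$, whereas $G$ barely
moves in $o(d^2)$ steps.

\begin{proposition}\label{prop:heavy}
For every $n\ge1$, we have $\E[\osc_n(G)^2]\le150n/d^2$. In particular, Theorem
\ref{thm:intro}(ii) holds.
\end{proposition}

\begin{proof}
Put $U=S/\|X_0\|$ and $s=\|X_1\|^2/\|X_0\|^2$. On $I$ we have $0\le s\le1$, so
convexity gives $G(X_1)=G(X_0)^s\le1-s+sG(X_0)$. With (\ref{eq:chord}),
\[
0\le G(X_1)-G(X_0)\le1-s\le U^2\qquad\text{on }I.
\]
Write $X_0=\sqrt Y\xi$ with $(Y,\xi)$ independent of $\theta$. Then
$U=\langle\xi/\|\xi\|,\theta\rangle$ is independent of $\|\xi\|$, so
\[
\E[U^4]=\frac{\E[\langle\xi,\theta\rangle^4]}{\E[\|\xi\|^4]}=\frac{3}{d(d+2)}.
\]
The bound now follows from (\ref{eq:inward}).

For $n=\lceil\alpha(d)\rceil=o(d^2)$ we get $\osc_n(G)\overset{p}{\to}0$. As
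$G(X_0)$ converges in law to $e^{-Y/2}>0$, also
$\max_{m\le n}|G(X_m)/G(X_0)-1|\overset{p}{\to}0$. Taking logarithms gives
Theorem \ref{thm:intro}(ii).
\end{proof}

\begin{theorem}\label{thm:heavy}
Suppose that $Q$ is not a point mass. For any symmetric $\Gamma^d$, every rate of
weak consistency satisfies $\liminf_d\alpha(d)/d^2>0$. Under Assumption
\ref{ass}, the rate $d^2$ is attained by $\Gamma^d=N_d(0,l^2I_d/d)$ for each
$l>0$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:heavy}, stationarity and the definition of $e_d$,
\begin{align*}
\E|G(X_0)-c|&\le\E|G(X_0)-A_MG|+\E|A_M(G-F)|+\E|A_MF-c|\\
&\le\sqrt{150M/d^2}+P^d(|G-F|)+e_d(M).
\end{align*}
By (\ref{eq:lln}), $P^d(|G-F|)\to0$ and the left-hand side tends to
$\E|e^{-Y/2}-c|$. This limit is positive because $Y$ is not constant. Apply Lemma
\ref{lem:rate} with $r(d)=d^2$ and $\kappa$ equal to half the limit. The last
assertion is part of Proposition \ref{prop:upper}.
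\end{proof}

\appendix

\section{A maximal inequality for reversible chains}\label{app:max}

The next lemma is Lemma 5.1 of \citet{NPSS}, up to the constant and the state
space. The proof uses the two martingales of their Lemma 4.3.

\begin{lemma}\label{lem:max}
Let $(X_m)$ be a stationary reversible Markov chain, let $f(X_0)\in L^2$, and put
$\delta=\|f(X_1)-f(X_0)\|_2$. Then $\|\osc_n(f)\|_2\le5\delta\sqrt n$ for all
$n\ge1$.
\end{lemma}

\begin{proof}
Let $b(x)=\E[f(X_1)-f(X_0)\mid X_0=x]$, so that $\|b(X_0)\|_2\le\delta$. For
$0\le m\le n$ set
\[
L_m=f(X_m)-f(X_0)-\sum_{j=0}^{m-1}b(X_j),\qquad
R_m=f(X_m)-f(X_n)-\sum_{j=m+1}^{n}b(X_j).
\]
Then $L$ is a martingale started at $0$, and its increments have variance
$\delta^2-\|b(X_0)\|_2^2\le\delta^2$. Doob's inequality gives
$\|\max_m|L_m|\|_2\le2\|L_n\|_2\le2\delta\sqrt n$. The same bound holds for $R$,
since by reversibility $(R_n,\ldots,R_0)$ has the law of $(L_0,\ldots,L_n)$. Now
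\[
2f(X_m)=L_m+R_m-b(X_m)+\Big\{f(X_0)+f(X_n)+\sum_{j=0}^nb(X_j)\Big\},
\]
and the term in braces does not depend on $m$. Hence
\[
\osc_n(f)\le\max_m|L_m|+\max_m|R_m|+\tfrac12\osc_n(b).
\]
Finally $\osc_n(b)^2\le2\sum_{j=0}^nb(X_j)^2$, which has mean at most
$4n\delta^2$. The three $L^2$ norms thus sum to at most $(2+2+1)\delta\sqrt n$.
\end{proof}

\section{Normal increments attain the rates}\label{app:upper}

The result of this appendix is due to \citet{K16}, under stronger conditions on
$q$. Quantitative bounds for normal increments are given by \citet{ALPW22} for
smooth strongly log-concave targets, and by \citet{ALPW23} for heavy-tailed ones.
Our proof combines two known techniques. One is to transfer a Poincar\'e
inequality to the chain by smoothing; compare \citet{Direct}. The other is to
decompose over the components of a mixture, as in \citet{MR}, \citet{Mou} and
\citet{Qin}. We use the classical Gaussian Poincar\'e inequality: with
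$N_y=N_d(0,yI_d)$, every smooth Lipschitz $g$ satisfies
$\Var_{N_y}(g)\le yN_y(\|\nabla g\|^2)$.

Let $\Gamma^d=N_d(0,\sigma^2I_d)$ with $\sigma^2=l^2/d$, and let $K$ be the
transition kernel. Its Dirichlet form $\Dir(h)=P^d(h\,(h-Kh))$ equals
\[
\frac12\iint(h(x+w)-h(x))^2\min\{p^d(x),p^d(x+w)\}\,\dif x\,\Gamma^d(\dif w).
\]
Write $\Dir_y$ for the same form with target $N_y$. A minimum of integrals is at
least the integral of the minimum, so
\begin{equation}\label{eq:mix}
\Dir(h)\ge\int\Dir_y(h)\,Q(\dif y).
\end{equation}
Below, $J=[1/a,a]$ with $a>1$, and $C$ denotes constants depending only on $a$,
$l$ and $Q$.

\begin{lemma}\label{lem:poincare}
For $d\ge4al^2$, $y\in J$ and measurable $h$ with $|h|\le1$,
\[
\Var_{N_y}(h)\le Cd\left\{\Dir_y(h)+(2/e)^{d/2}\right\}.
\]
\end{lemma}

\begin{proof}
Let $g(x)=\E[h(x+\sigma\xi)]$ and $H=(g-h)^2+y\|\nabla g\|^2$. The Poincar\'e
inequality for $g$ gives $\Var_{N_y}(h)\le2N_y(H)$. Fix $x$ and put
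$\Delta=h(x+\sigma\xi)-h(x)$. For unit vectors $v$,
\[
g(x)-h(x)=\E[\Delta],\qquad
\langle\nabla g(x),v\rangle=\sigma^{-1}\E[\Delta\langle\xi,v\rangle].
\]
In particular $H\le Cd$. By Chernoff's bound, the set $\{\|x\|^2>2yd\}$ therefore
contributes at most $Cd(2/e)^{d/2}$ to $N_y(H)$.

Suppose $\|x\|^2\le2yd$, and let $\rho$ be the probability of accepting
$x+\sigma\xi$ under the target $N_y$. A Gaussian integral gives
\begin{align*}
\E[\rho^{-2}]
&\le1+\E\exp\left(\frac{2\sigma\langle x,\xi\rangle+\sigma^2\|\xi\|^2}{y}\right)\\
&=1+\left(1-\frac{2\sigma^2}{y}\right)^{-d/2}
\exp\left(\frac{2\sigma^2\|x\|^2}{y(y-2\sigma^2)}\right)\le C.
\end{align*}
Applying Cauchy--Schwarz twice,
$(\E[\Delta\eta])^2\le\E[\Delta^2\rho]\,(\E[\eta^4]\,\E[\rho^{-2}])^{1/2}$. The
choices $\eta=1$ and $\eta=\langle\xi,v\rangle$ yield
$H(x)\le Cd\,\E[\Delta^2\rho]$. It remains to note that
$\int\E[\Delta^2\rho]\,N_y(\dif x)=2\Dir_y(h)$.
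\end{proof}

\begin{proposition}\label{prop:upper}
With $\Gamma^d=N_d(0,l^2I_d/d)$, the RWM algorithm is weakly consistent with rate
$d$ if $Q=\delta_1$, and with rate $d^2$ under Assumption \ref{ass}.
\end{proposition}

\begin{proof}
After centring and scaling, the test function $f=f_d$ satisfies $P^d(f)=0$ and
$|f|\le1$. Let $M=M(d)$ and
\[
h=\frac1{M^2}\sum_{m=0}^{M-1}(M-m)K^mf,\quad\text{so that}\quad
h-Kh=\frac1{M^2}\sum_{m=1}^M(f-K^mf).
\]
Thus $|h|\le1$ and $\Dir(h)\le2/M$. Expanding the square,
\[
\E[(A_Mf)^2]=2P^d(fh)-P^d(f^2)/M\le2\Var_{P^d}(h)^{1/2}.
\]
So it suffices to show that $\Var_{P^d}(h)\to0$. If $Q=\delta_1$ and $d/M\to0$,
this is immediate from Lemma \ref{lem:poincare}.

Suppose that Assumption \ref{ass} holds and $d^2/M\to0$. Put $u(y)=N_y(h)$ and
$V(y)=\Var_{N_y}(h)$. As $q$ is bounded away from zero on $J$, Lemma
\ref{lem:poincare} and (\ref{eq:mix}) give
\[
d\int_JV(y)\,\dif y\le Cd^2\left\{M^{-1}+(2/e)^{d/2}\right\}\to0.
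\]
Differentiating the normal density shows that $u'(y)$ is the covariance of $h$
and $\|x\|^2/(2y^2)$ under $N_y$. Hence $u'(y)^2\le V(y)\,d/(2y^2)$ by
Cauchy--Schwarz. It follows that $\int_Ju'(y)^2\dif y\to0$, and so
$\sup_J|u-u(1)|\to0$. Since $q$ is also bounded above on $J$,
\[
\Var_{P^d}(h)\le\int\left\{V(y)+(u(y)-u(1))^2\right\}Q(\dif y)
\le o(1)+4Q(J^c),
\]
where we used that the integrand equals $N_y((h-u(1))^2)\le4$. Let $d\to\infty$
and then $a\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2022)]{ALPW22}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang.
Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral
gaps and profiles. arXiv:2211.08959, 2022.

\bibitem[Andrieu et~al.(2023)]{ALPW23}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang.
Weak Poincar\'e inequalities for Markov chains: theory and applications.
arXiv:2312.11689, 2023.

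\bibitem[arXiv:2612.42881(2027)]{Direct}
A direct approach to transferring Poincar\'e inequalities from diffusions to
Markov chains. Preprint, arXiv:2612.42881, 2027.

\bibitem[Fill and Janson(2026)]{FJ}
J.~A. Fill and S.~Janson.
Positive autocorrelation at unit lag for stationary random walk
Metropolis--Hastings in $\R^d$. arXiv:2601.19323, 2026.

\bibitem[Jarner and Roberts(2007)]{JR}
S.~F. Jarner and G.~O. Roberts.
Convergence of heavy-tailed Monte Carlo Markov chain algorithms.
\emph{Scand. J. Statist.}, 34:781--815, 2007.

\bibitem[Kamatani(2014)]{K14}
K.~Kamatani.
Rate optimality of random-walk Metropolis algorithm in high-dimension with
heavy-tailed target distribution. arXiv:1406.5392, 2014. Numbering follows the
revised version.

\bibitem[Kamatani(2016)]{K16}
K.~Kamatani.
Convergence rates of random walk Metropolis algorithm in high-dimension with
heavy-tailed target distribution. Manuscript, 2016, as cited in arXiv:1406.5392.

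\bibitem[Lyons and Zheng(1988)]{LZ}
T.~J. Lyons and W.~A. Zheng.
A crossing estimate for the canonical process on a Dirichlet space and a
tightness result. \emph{Ast\'erisque}, 157--158:249--271, 1988.

\bibitem[Madras and Randall(2002)]{MR}
N.~Madras and D.~Randall.
Markov chain decomposition for convergence rate analysis.
\emph{Ann. Appl. Probab.}, 12:581--606, 2002.

\bibitem[Mou et~al.(2019)]{Mou}
W.~Mou, N.~Ho, M.~J. Wainwright, P.~L. Bartlett and M.~I. Jordan.
Sampling for Bayesian mixture models: MCMC with polynomial-time mixing.
arXiv:1912.05153, 2019.

\bibitem[Naor et~al.(2006)]{NPSS}
A.~Naor, Y.~Peres, O.~Schramm and S.~Sheffield.
Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces.
\emph{Duke Math. J.}, 134:165--197, 2006.

\bibitem[Qin(2026)]{Qin}
Q.~Qin.
Decomposition bounds for MCMC with mixture targets: multimodality and
heavy-tailedness. arXiv:2611.20513, 2026.

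\bibitem[Roberts et~al.(1997)]{RGG}
G.~O. Roberts, A.~Gelman and W.~R. Gilks.
Weak convergence and optimal scaling of random walk Metropolis algorithms.
\emph{Ann. Appl. Probab.}, 7:110--120, 1997.

\bibitem[Sherlock and Roberts(2009)]{SR}
C.~Sherlock and G.~O. Roberts.
Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal
targets. \emph{Bernoulli}, 15:774--798, 2009.

\end{thebibliography}
\end{document}
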